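# An optimal refinement of Jensen's inequality through subgradients on the real line

Claude

*Autonomous unpublished manuscript*

**Abstract:** For convex functions of one real variable, we study lower bounds for the Jensen gap that depend only on the weights and on the differences between the subgradients at the nodes and at their mean. We find the best such bound explicitly, for every choice of these data, when the subgradients satisfy $\varphi(|g-\tilde g|)\le |x-y|$ with a prescribed convex gauge $\varphi$. Nonsmooth functions are allowed. The bound is never smaller than the sum of the known two-point estimates. The two coincide for Lipschitz derivatives, while the supremum of their ratio is $1/\alpha$ for $\alpha$-Hölder derivatives and is infinite under the nonsmooth condition $|g-\tilde g|\le\delta+M|x-y|$, $\delta>0$. The best bounds of the same type are also found when $\|f''\|_{L^p}\le M$, $1<p<\infty$, and when $0<m\le f''\le M$.

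**Keywords:** Jensen inequality; refinement; subgradient; modulus of continuity; extremal problem

**Mathematics Subject Classification:** 26A51, 26D10, 26D15

## 1. Introduction

Let $f$ be convex on an interval $U\subset\mathbb R$, let $x_1,\dots,x_n\in U$, and let $a_1,\dots,a_n$ be positive weights with sum $1$. With $\bar x=\sum a_ix_i$, Jensen's inequality says that

$$w_0:=\sum_{i=1}^n a_if(x_i)-f(\bar x)\ge 0 .$$

Many classical inequalities are special cases, so a positive lower bound for the gap $w_0$ strengthens all of them at once.

Most known lower bounds use the positions of the nodes or further values of $f$; see, for example, [5, 6, 8]. R. Tinaztepe and G. Tinaztepe [12, Theorem 4] used abstract convexity to obtain a bound of another type, in which the nodes enter only through the differences $d_i=f'(x_i)-f'(\bar x)$. For a convex $f$ on $\mathbb R_+$ with $f'$ bounded and $|f''|\le M$, they proved

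$$w_0\ge w_1:=\frac{\sum a_i^2d_i^2}{4MC_a},\qquad C_a=\Big(\sum a_i^2+2\sum a_i^3+\big(\sum a_i^2\big)^2\Big)^{1/2}. \tag{1.1}$$

They left the case of weaker regularity, in particular of nonsmooth functions, as an open problem. They also asked about sharper constants and strong convexity.

The strongest earlier bounds of this type that we know come from two-point inequalities. If $f'$ is $M$-Lipschitz, summing the inequality of [9, Theorem 2.1.5] over the pairs $(x_i,\bar x)$ gives

$$w_0\ge\frac1{2M}\sum a_id_i^2, \tag{1.2}$$

which already improves (1.1). Two-point inequalities for a general modulus of continuity underlie the convex extension theorems in [1, 3]. Zoll and Grimmer [13, Theorem 3.3 and Corollary 3.4] recently treated them in a framework that includes both Hölder and nonsmooth classes. After summation, such inequalities give bounds of the form $\sum a_i\Phi(|d_i|)$, in which each node is estimated separately.

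In general, nodes on the same side of $\bar x$ cannot all be extremal at once. We compute this interaction exactly. For every convex gauge (Definition 1), Theorem 7 gives a bound that is attained for every admissible choice of the $a_i$ and $d_i$. Theorem 9 determines its largest gain over the termwise bound. For Lipschitz derivatives there is no gain, so (1.2) cannot be improved from $a_i$, $d_i$ and $M$ alone. For every nonlinear convex gauge there is a gain on suitable data, and it is unbounded if the gauge admits nonsmooth functions. Theorems 10 and 11 solve the same extremal problem for $f''\in L^p$ and for strongly convex functions with Lipschitz derivative. Optimality always refers to bounds of this type. If the node positions are also prescribed, the question is one of interpolation, as studied in [10, 11].

The proof passes to the inverse of $f'$, as in the classical duality of Bregman distances, and cuts a kernel along its level sets. Pairing points of equal level is the idea of the Korneichuk–Stechkin lemma (see [2]). Our extremal construction is a continuous analogue of the greedy algorithm of Edmonds [4].

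Section 2 contains the notation and four lemmas. The main results are proved in Section 3 and compared with earlier bounds in Section 4.

## 2. Preliminaries

Throughout, $f$ is a continuous convex function on a nondegenerate interval $U$. At an interior point, $\partial f(x)=[f'_-(x),f'_+(x)]$. At an endpoint, $\partial f(x)$ consists of the one-sided derivative if it is finite, and is empty otherwise. The map $\partial f$ is monotone and its range is an interval. We write $t_+=\max\{t,0\}$, and $|E|$ for the Lebesgue measure of a set $E$. All other measures are finite nonnegative Borel measures.

**Definition 1.** A *gauge* is a continuous nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. We put $\Phi(u)=\int_0^u\varphi$. The function $f$ belongs to $\mathcal C_\varphi$ if

$$\varphi(|g-\tilde g|)\le|x-y|\qquad\text{for all }x,y\in U,\ g\in\partial f(x),\ \tilde g\in\partial f(y).$$

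The following gauges are convex.

- $\varphi(u)=(u/M)^{1/\alpha}$, $0<\alpha\le1$, describes the condition $|f'(x)-f'(y)|\le M|x-y|^\alpha$.
- $\varphi=\omega^{-1}$ describes derivatives with a given increasing, unbounded, concave modulus of continuity $\omega$.
- $\varphi(u)=(u-\delta)_+/M$ describes the condition $|g-\tilde g|\le\delta+M|x-y|$. It holds for the sum of a convex function with $M$-Lipschitz derivative and any convex $(\delta/2)$-Lipschitz function.

**Definition 2.** A *configuration* consists of a function $f$, positive weights $a_i$ with sum $1$, nodes $x_i\in U$, and subgradients $g_i\in\partial f(x_i)$ and $g_0\in\partial f(\bar x)$. Its *data* are $(a,d)$, where $d_i=g_i-g_0$. A pair $(a,d)$ is *admissible* if $\min d_i\le0\le\max d_i$.

By monotonicity, the data of a configuration are admissible whenever the nodes are not all equal.

For each of the two signs and for $t\ge0$, set

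$$D_\pm=\max_i(\pm d_i)_+,\qquad W_\pm(t)=\sum_{i:\ \pm d_i>t}a_i,\qquad k_\pm(t)=t\,W_\pm(t),$$

and define

$$r_\pm(t)=\min\{v>t:\ k_\pm(v)\le k_\pm(t)\},\qquad 0\le t<D_\pm. \tag{2.1}$$

We omit the sign when only one side is considered. A side with $D=0$ contributes nothing to any formula below.

The positive numbers among the $\pm d_i$ are the *jump points* of $k_\pm$. On $[0,D)$, the function $k$ is linear with positive slope $W$ between jump points. It jumps downward at each jump point, and $k(0)=k(D)=0$. It is right continuous and lower semicontinuous. Hence $r(t)$ is the first jump point $u>t$ with $k(u)\le k(t)$. In particular, $r$ is a step function and $r(0)=D$. We write $I_t=(t,r(t))$.

**Lemma 3.** For every measure $\mu$ on $(0,D)$,

$$\int k\,d\mu=\int_0^D W(t)\,\mu(I_t)\,dt .$$

*Proof.* Fix $v\in(0,D)$ and let $T=\{t>0: v\in I_t\}$. Thus $T$ consists of the $t\in(0,v)$ such that $k>k(t)$ on $(t,v]$. It follows that $k$ is strictly increasing on $T$ and maps $T$ into $(0,k(v))$.

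Given $\sigma\in(0,k(v))$, let $t$ be the largest point of $[0,v]$ with $k(t)\le\sigma$. It exists by lower semicontinuity, and $t<v$. Right continuity gives $k(t)=\sigma$, so $t\in T$. Hence $k$ maps $T$ bijectively onto $(0,k(v))$. Since $k$ is piecewise linear with slope $W$, we get $\int_TW(t)\,dt=k(v)$. Integrate this in $v$ with respect to $\mu$ and apply Fubini's theorem. □

Given a configuration, choose for each nonzero $v\in(-D_-,D_+)$ a point $\xi(v)$ with $g_0+v\in\partial f(\xi(v))$. The function $\xi$ is nondecreasing and bounded. Let $\mu_\pm$ be the Stieltjes measure of $v\mapsto\pm\xi(\pm v)$ on $(0,D_\pm)$.

**Lemma 4.** Every configuration satisfies

$$w_0\ge\int k_+\,d\mu_++\int k_-\,d\mu_- . \tag{2.2}$$

Equality holds if $x_i=\xi(d_i-)$ whenever $d_i>0$ and $x_i=\xi(d_i+)$ whenever $d_i<0$. If $f\in\mathcal C_\varphi$, then

$$\mu_\pm((y,z))\ge\varphi(z-y),\qquad 0\le y<z\le D_\pm. \tag{2.3}$$

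*Proof.* We have $w_0=\sum a_iR_i$, where $R_i=f(x_i)-f(\bar x)-g_0(x_i-\bar x)$. If $d_i=0$, then $g_0$ is a subgradient at both $x_i$ and $\bar x$, so $R_i=0$.

Let $d_i>0$. Then $\bar x\le\xi(v)\le x_i$ for $0<v<d_i$. At every point $x\in(\bar x,x_i)$ where $f$ is differentiable, monotonicity gives

$$f'(x)-g_0=|\{v\in(0,d_i):\xi(v)<x\}|.$$

Integrating in $x$, and using $\xi(v)=\xi(v+)$ for almost every $v$, we obtain

$$R_i=\int_0^{d_i}(x_i-\xi(v))\,dv=d_i\big(x_i-\xi(d_i-)\big)+\int_0^{d_i}\mu_+((v,d_i))\,dv .$$

The first term on the right is nonnegative. For any measure $\mu$ on $(0,D_+)$, Fubini's theorem gives

$$\sum_{d_i>0}a_i\int_0^{d_i}\mu((v,d_i))\,dv=\sum_{d_i>0}a_i\int_{(0,d_i)}v\,d\mu(v)=\int k_+\,d\mu . \tag{2.4}$$

The indices with $d_i<0$ are handled by the reflection $x\mapsto-x$. This proves (2.2) and the statement on equality.

Finally, if $f\in\mathcal C_\varphi$, then $\xi(z')-\xi(y')\ge\varphi(z'-y')$ for $y<y'<z'<z$. Letting $y'\downarrow y$ and $z'\uparrow z$ gives (2.3) for $\mu_+$. The same argument applies to $\mu_-$. □

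The next lemma reverses this passage from functions to measures.

**Lemma 5.** Let $(a,d)$ be admissible and let $\mu_\pm$ be measures on $(0,D_\pm)$. There is a configuration with $U=\mathbb R$ that has these data and these measures and gives equality in (2.2). If (2.3) holds, it can be chosen with $f\in\mathcal C_\varphi$.

*Proof.* For $L>0$ and $0<v\le D_\pm$, put $\xi(\pm v)=\pm\big(L+\mu_\pm((0,v))\big)$. Let $f(x)=\int_0^xG$, where

$$G(x)=|\{v\in(0,D_+):\xi(v)<x\}|-|\{v\in(0,D_-):\xi(-v)>x\}| .$$

The function $G$ is nondecreasing, vanishes on $[-L,L]$, and takes values in $[-D_-,D_+]$. For each $v$ in the domain of $\xi$, we have $G\le v$ to the left of $\xi(v)$ and $G\ge v$ to its right. Hence $f$ is convex and $v\in\partial f(\xi(v))$.

Take $g_i=d_i$, with $x_i=\xi(d_i)$ if $d_i\ne0$ and $x_i=0$ otherwise. Then

$$\bar x=L\sum a_i\operatorname{sgn}d_i+c,$$

where $c$ does not depend on $L$. Admissibility gives $|\sum a_i\operatorname{sgn}d_i|<1$. For large $L$ we therefore have $|\bar x|<L$ and $g_0=0$, so the data are $(a,d)$. Since $v\mapsto\mu_\pm((0,v))$ is left continuous, Lemma 4 gives equality in (2.2).

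Now assume (2.3), and require also $2L\ge\varphi(D_++D_-)$. Let $g\in\partial f(x)$ and $\tilde g\in\partial f(y)$ with $g<\tilde g$. If $g<0<\tilde g$, then $y-x\ge2L\ge\varphi(\tilde g-g)$. If $g\ge0$, then $x\le\xi(v)\le y$ for all $v\in(g,\tilde g)$, so

$$y-x\ge\mu_+((g,\tilde g))\ge\varphi(\tilde g-g).$$

The case $\tilde g\le0$ is symmetric. □

The main step is to show that, for a convex gauge, all the intervals $I_t$ can have the least possible mass simultaneously.

**Lemma 6.** If $\varphi$ is a convex gauge, there is a measure $\mu$ on $(0,D)$ that satisfies (2.3) and

$$\mu(I_t)=\varphi(r(t)-t)\qquad\text{for all }t\in[0,D).$$

*Proof.* Call a measure *tight* on an open interval $I$ if it gives mass at least $\varphi(|I'|)$ to every open interval $I'\subset I$, and mass exactly $\varphi(|I|)$ to $I$. By convexity,

$$\Delta(y,z):=\varphi(y+z)-\varphi(y)-\varphi(z),\qquad y,z\ge0,$$

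is nonnegative and nondecreasing in each variable. We use two operations.

*Joining.* Take tight measures on $(s,c)$ and $(c,b)$, and add to their sum an atom of mass $\Delta(c-s,b-c)$ at $c$. The total mass is $\varphi(b-s)$. If $s\le y<c<z\le b$, the mass of $(y,z)$ is at least

$$\varphi(c-y)+\varphi(z-c)+\Delta(c-y,z-c)=\varphi(z-y).$$

So the result is tight on $(s,b)$.

*Extending to the left.* Let $s<c\le b$. Take a tight measure on $(c,b)$, or the zero measure if $c=b$, and add the density $\varphi'(b-v)$ on $(s,c)$. For $s\le t<c$, the mass of $(t,b)$ is $\varphi(b-t)$. For $s\le y<z\le c$, the mass of $(y,z)$ is $\varphi(b-y)-\varphi(b-z)\ge\varphi(z-y)$. For $s\le y<c<z\le b$, it is at least

$$\varphi(b-y)-\varphi(b-c)+\varphi(z-c)\ge\varphi(z-y),$$

by convexity. So the result is tight on $(t,b)$ for every $t\in[s,c)$.

We claim that for each $s\in[0,D)$ there is a measure on $I_s$ that is tight on $I_t$ for every $t\in[s,r(s))$. The lemma is the case $s=0$. Put $b=r(s)$. For $t\in[s,b)$ we have $k(t)\ge k(s)\ge k(b)$, so $I_t\subset I_s$. We use induction on the number of jump points in $I_s$.

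If there are none, then $r(t)=b$ on $[s,b)$, and the second operation with $c=b$ proves the claim.

Otherwise, let $\sigma$ be the least value of $k$ at a jump point in $I_s$. Let $c_1<\dots<c_\ell$ be the jump points in $I_s$ where this value is taken, and put $c_{\ell+1}=b$. If $u$ is the first jump point in $I_s$, then

$$k(s)<\sigma\le k(u)<k(u-).$$

Hence $k(c_0)=\sigma$ for a unique $c_0\in(s,u)$. By (2.1),

$$r(t)=b\quad(s\le t<c_0),\qquad r(c_j)=c_{j+1}\quad(0\le j\le\ell).$$

Each $I_{c_j}$ contains fewer jump points than $I_s$, so it carries a measure as in the claim. Join these measures successively to get a tight measure on $(c_0,b)$, and extend it to the left as far as $s$. The result is tight on $I_t=(t,b)$ for $s\le t<c_0$. Neither operation changes the measure inside any $I_{c_j}$, so the result is also tight on $I_t$ for $c_j\le t<c_{j+1}$. □

## 3. Main results

For a gauge $\varphi$ and data $(a,d)$, define

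$$B_\varphi(a,d)=\sum_\pm\int_0^{D_\pm}W_\pm(t)\,\varphi\big(r_\pm(t)-t\big)\,dt. \tag{3.1}$$

This is a finite sum of values of $\Phi$. Indeed, an interval $[t',t'')$ on which $W$ and $r$ are constant contributes $W\cdot\big(\Phi(r-t')-\Phi(r-t'')\big)$.

**Theorem 7.** Let $\varphi$ be a gauge.

(i) Every configuration with $f\in\mathcal C_\varphi$ satisfies

$$\sum_{i=1}^na_if(x_i)-f\Big(\sum_{i=1}^na_ix_i\Big)\ge B_\varphi(a,d). \tag{3.2}$$

(ii) If $\varphi$ is convex, then for every admissible $(a,d)$ there is a configuration with these data, with $U=\mathbb R$ and $f\in\mathcal C_\varphi$, for which (3.2) is an equality.

(iii) Conversely, if equality is attained in $\mathcal C_\varphi$ for all admissible data with $n=3$, then $\varphi$ is convex.

*Proof.* (i) By Lemmas 4 and 3,

$$w_0\ge\sum_\pm\int k_\pm\,d\mu_\pm=\sum_\pm\int_0^{D_\pm}W_\pm(t)\,\mu_\pm\big((t,r_\pm(t))\big)\,dt\ge B_\varphi(a,d), \tag{3.3}$$

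where the last step is (2.3).

(ii) Take $\mu_\pm$ from Lemma 6 and the corresponding configuration from Lemma 5. Both inequalities in (3.3) are then equalities.

(iii) Let $0<h<z$, and take

$$d=(z,\ z+h,\ 0),\qquad a=\Big(\frac{z-h}{2z},\ \frac h{2z},\ \frac12\Big).$$

Then $k_+(t)=t/2$ on $[0,z)$ and $k_+(z)=h/2$. Thus $r_+=z+h$ on $[0,h)$ and $r_+=z$ on $[h,z)$. Equality in (3.3) forces $\mu_+(I_t)=\varphi(|I_t|)$ for almost every $t$. Letting $t\downarrow0$ and $t\downarrow h$ through such values, we get

$$\begin{aligned}\varphi(z+h)+\varphi(z-h)&=\mu_+((0,z+h))+\mu_+((h,z))\\&=\mu_+((0,z))+\mu_+((h,z+h))\ge2\varphi(z).\end{aligned}$$

So $\varphi$ is midpoint convex on $(0,\infty)$. Being continuous, it is convex. □

The linear gauge recovers the known bound (1.2) and shows how much is lost in (1.1).

**Corollary 8.** Let $f$ be convex with $M$-Lipschitz derivative, and let $a^*=\max a_i$. Then

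$$w_0\ge\frac1{2M}\sum a_id_i^2\ge\frac{2C_a}{a^*}\,w_1\ge2(1+a^*)\,w_1 .$$

The first inequality is attained for all admissible data. For equal weights, $2C_a/a^*=2\sqrt{n+3}$.

*Proof.* For $\varphi(u)=u/M$, Lemma 3 applied to Lebesgue measure gives

$$B_\varphi=\frac1M\sum_\pm\int_0^{D_\pm} k_\pm(v)\,dv=\frac1{2M}\sum a_id_i^2.$$

The other inequalities follow from $\sum a_i^2d_i^2\le a^*\sum a_id_i^2$ and $C_a\ge a^*(1+a^*)$. For equal weights, $C_a=\sqrt{n+3}/n$. □

We next compare (3.2) with the termwise bound

$$S_\varphi(a,d)=\sum_{i=1}^n a_i\Phi(|d_i|).$$

This is the bound obtained by summing, over the pairs $(x,y)=(x_i,\bar x)$, the inequality

$$f(x)-f(y)-\tilde g\,(x-y)\ge\Phi(|g-\tilde g|),\qquad g\in\partial f(x),\ \tilde g\in\partial f(y). \tag{3.4}$$

For the gauges $(u/M)^{1/\alpha}$ and $(u-\delta)_+/M$, inequality (3.4) is the one given by [13, Corollary 3.4] and [13, Theorem 3.3], respectively.

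**Theorem 9.** Let $\varphi\not\equiv0$ be a convex gauge, and put $\Lambda(z)=\int_0^z\varphi(v)\,dv/v$.

(i) $B_\varphi\ge S_\varphi$ for all data. The inequality is strict if $\varphi$ is strictly convex and two of the $d_i$ are distinct, nonzero and of the same sign.

(ii) With the supremum taken over all $n$ and all admissible data with $S_\varphi>0$,

$$\sup\frac{B_\varphi}{S_\varphi}=\kappa(\varphi):=\sup_{z:\ \varphi(z)>0}\frac{\varphi(z)}{\Lambda(z)} .$$

The supremum is the same if only equal weights are allowed.

(iii) We have $\kappa(\varphi)>1$ unless $\varphi$ is linear. For $\varphi(u)=(u/M)^{1/\alpha}$, we have $\kappa(\varphi)=1/\alpha$. If $\varphi$ vanishes at some positive point, then $\kappa(\varphi)=\infty$.

*Proof.* (i) By symmetry it suffices to treat the positive side. Let $\mu$ be the measure of Lemma 6. By Lemma 3 and (2.4), this side contributes to $B_\varphi$ the amount

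$$\sum_{d_i>0}a_i\int_0^{d_i}\mu((v,d_i))\,dv\ge\sum_{d_i>0}a_i\int_0^{d_i}\varphi(d_i-v)\,dv=\sum_{d_i>0}a_i\Phi(d_i).$$

Suppose that equality holds and $0<d_i<d_j$. Then $\varphi(d_j-v)-\varphi(d_i-v)=\mu([d_i,d_j))$ for almost every $v\in(0,d_i)$. For strictly convex $\varphi$ the left side is strictly decreasing in $v$, a contradiction.

(ii) The function $\varphi(v)/v$ is nondecreasing. Lemma 3, applied to the measure with this density, gives

$$S_\varphi=\sum_\pm\int_0^{D_\pm}k_\pm(v)\frac{\varphi(v)}v\,dv=\sum_\pm\int_0^{D_\pm}W_\pm(t)\int_t^{r_\pm(t)}\frac{\varphi(v)}v\,dv\,dt. \tag{3.5}$$

The inner integral is at least $\Lambda(r_\pm(t)-t)$. Hence $B_\varphi\le\kappa(\varphi)S_\varphi$ whenever $\kappa(\varphi)$ is finite.

For the reverse inequality, fix $z$ with $\varphi(z)>0$ and an integer $N\ge2$. Take $n=N^2+1$, $a_i=1/n$, $d_n=0$, and

$$d_i=z\min\{1,N/i\},\qquad 1\le i\le N^2 .$$

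For $0<v<z$, the number $nW_+(v)$ counts the $i\le N^2$ with $i<Nz/v$. Therefore $nk_+\le Nz$ on $(0,z)$, and $nk_+\ge(N-1)z$ on $(z/N,z)$. By (3.5), $0<nS_\varphi\le Nz\Lambda(z)$. With $\mu$ from Lemma 6,

$$nB_\varphi=n\int k_+\,d\mu\ge(N-1)z\,\varphi(z-z/N).$$

Letting $N\to\infty$ gives $\sup B_\varphi/S_\varphi\ge\varphi(z)/\Lambda(z)$.

(iii) We have $\Lambda(z)\le\varphi(z)$, with equality only if $\varphi(v)/v$ is constant on $(0,z]$. For the power gauge, $\Lambda=\alpha\varphi$. Finally, suppose the zero set of $\varphi$ is $[0,\delta]$ with $\delta>0$. Then $\Lambda(z)\le\varphi(z)\ln(z/\delta)$ for $z>\delta$, and we let $z\downarrow\delta$. □

The same kernels $k_\pm$ give the optimal result when the uniform bound on $f''$ is replaced by an integral one.

**Theorem 10.** Let $1<p<\infty$, $q=p/(p-1)$ and $M>0$. Let $f$ be convex and differentiable. Suppose that $f'$ is absolutely continuous on $V=[\min x_i,\max x_i]$ and that $\|f''\|_{L^p(V)}\le M$. Then

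$$w_0\ge\Big(\frac QM\Big)^q,\qquad Q=\sum_\pm\int_0^{D_\pm}\big(tW_\pm(t)\big)^{1/q}dt. \tag{3.6}$$

Equality is attained for every admissible $(a,d)$.

*Proof.* Put $G=f'-f'(\bar x)$, and $K(\pm v)=k_\pm(v)$ for $v\ge0$. Writing each $R_i$ of Lemma 4 as an integral of $G$, we get

$$w_0=\int_{\bar x}^{\max x_i}G(x)\sum_{x_i>x}a_i\,dx+\int_{\min x_i}^{\bar x}|G(x)|\sum_{x_i<x}a_i\,dx .$$

Now $d_i>G(x)$ implies $x_i>x$, and $d_i<G(x)$ implies $x_i<x$. Hence $w_0\ge\int_VK(G(x))\,dx$. The function $G$ is monotone and absolutely continuous, and it maps $V$ onto $[-D_-,D_+]$. A change of variable and Hölder's inequality give

$$Q=\int_VK(G(x))^{1/q}f''(x)\,dx\le w_0^{1/q}M .$$

For equality we may assume $Q>0$, since otherwise $f=0$ will do. Apply the construction of Lemma 5 with

$$d\mu_\pm=c\,k_\pm(v)^{-1/p}\,dv,\qquad c=Q^{q-1}M^{-q}.$$

These measures are finite because $k_\pm(v)\ge v\min a_i$ on $(0,D_\pm)$. Their densities are bounded away from zero, so $f'$ is Lipschitz. It is the inverse of $\xi$ on the range of $\xi$, and is constant on each complementary interval. Consequently,

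$$\int_{\mathbb R}|f''|^p=\sum_\pm\int_0^{D_\pm}\big(c\,k_\pm^{-1/p}\big)^{1-p}dv=c^{1-p}Q=M^p,$$

and $w_0=cQ=(Q/M)^q$. □

For strongly convex functions the flat piece used in Lemma 5 is no longer available. The condition $\sum a_i(x_i-\bar x)=0$ then adds a term to (1.2).

**Theorem 11.** Let $0<m<M$, and let $f$ be differentiable with

$$m(y-x)\le f'(y)-f'(x)\le M(y-x)\qquad(x<y).$$

Put $\bar d=\sum a_id_i$. Let $e_i=(d_i)_+$ if $\bar d\le0$, and $e_i=(-d_i)_+$ if $\bar d>0$. Then the equation

$$\sum a_i\min\{e_i,\tau\}=\frac{m\,|\bar d|}{M-m} \tag{3.7}$$

has a unique solution $\tau\in[0,\max e_i]$, and

$$w_0\ge\frac1{2M}\sum a_id_i^2+\frac{M-m}{2mM}\sum a_i\min\{e_i,\tau\}^2 . \tag{3.8}$$

For every $(a,d)$ for which (3.7) is solvable, equality is attained by such a function.

*Proof.* By reflection we may assume $\bar d\le0$. Put $\gamma=1/m-1/M$. The inverse $\xi$ of $f'-f'(\bar x)$ is Lipschitz, and $\xi'=1/M+\rho$ with $0\le\rho\le\gamma$ almost everywhere. The identity $\sum a_i(\xi(d_i)-\xi(0))=0$ reads

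$$\frac{\bar d}M+\int_0^{D_+}W_+(v)\rho(v)\,dv-\int_0^{D_-}W_-(v)\rho(-v)\,dv=0 .$$

Hence

$$\frac{|\bar d|}M\le\int_0^{D_+}W_+\rho\le\gamma\int_0^{D_+}W_+ .$$

So there is a unique $\tau\in[0,D_+]$ with $\gamma\int_0^\tau W_+=|\bar d|/M$. This equation is (3.7).

We now argue as in the bathtub principle [7, Theorem 1.14]. Let $\rho_*=\gamma\mathbf 1_{(0,\tau)}$. Since $(v-\tau)(\rho-\rho_*)\ge0$ almost everywhere on $(0,D_+)$,

$$\int_0^{D_+}vW_+(\rho-\rho_*)\,dv\ge\tau\int_0^{D_+}W_+(\rho-\rho_*)\,dv\ge0 .$$

Lemma 4 therefore gives

$$w_0\ge\frac1{2M}\sum a_id_i^2+\int_0^{D_+}vW_+\rho\,dv\ge\frac1{2M}\sum a_id_i^2+\gamma\int_0^\tau vW_+\,dv,$$

which is (3.8).

For equality, let $f'$ be the inverse on $\mathbb R$ of $\xi(v)=v/M+\gamma\min\{v_+,\tau\}$, and put $x_i=\xi(d_i)$. By (3.7), $\bar x=0$, so the data are $(a,d)$. Here $\rho=\rho_*$ and $\xi$ is continuous, so both inequalities in the last display are equalities. □

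## 4. Numerical experiments and comparisons

We first write out (3.1) for three nodes. Let $d_3\le0<d_1<d_2$ and $\theta=a_2/(a_1+a_2)$. Then $r_+=d_1$ on $[\theta d_1,d_1)$, and $r_+=d_2$ on the rest of $[0,d_2)$. Thus

$$B_\varphi=(a_1+a_2)\big[\Phi(d_2)-\Phi(d_2-\theta d_1)+\Phi((1-\theta)d_1)\big]+a_2\Phi(d_2-d_1)+a_3\Phi(|d_3|). \tag{4.1}$$

The first example shows that (3.2) does not follow from (3.4), even if (3.4) is used for all pairs among the nodes and their mean.

**Example 12.** Let $\varphi(u)=3u^2$, $a=(\frac13,\frac13,\frac13)$ and $d=(1,2,0)$. Then $S_\varphi=3$, while (4.1) gives $B_\varphi=7/2$. Consider the following triples (point, value, slope):

$$(4,1,1),\qquad(8,8,2),\qquad(-12,0,0),\qquad(0,0,0).$$

They satisfy (3.4) for every ordered pair. The last point is the mean of the first three, and the corresponding gap is $3$. So these pairwise inequalities cannot give more than $3$, whereas the true minimum over $\mathcal C_\varphi$ is $7/2$.

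For nonsmooth functions, three nodes already give an arbitrarily large gain.

**Example 13.** Let $\varphi(u)=(u-\delta)_+/M$ and $d=(\delta,\delta+\varepsilon,0)$, where $0<\varepsilon\le\theta\delta$. Then

$$S_\varphi=\frac{a_2\varepsilon^2}{2M},\qquad B_\varphi=\frac{(a_1+a_2)\varepsilon^2}{2M}.$$

The ratio is $1+a_1/a_2$.

For the class of Theorem 11, the two-point inequality of Taylor, Hendrickx and Glineur [11, Theorem 4] states that

$$f(x_i)-f(\bar x)-f'(\bar x)(x_i-\bar x)\ge\frac{d_i^2}{2M}+\frac{mM}{2(M-m)}\Big(x_i-\bar x-\frac{d_i}M\Big)^2 .$$

Summing, and minimizing over the nodes subject to $\sum a_i(x_i-\bar x)=0$, adds the term $m\bar d^{\,2}/(2M(M-m))$ to (1.2). Suppose $\bar d\ne0$. By (3.7) and the Cauchy–Schwarz inequality, the last term of (3.8) is larger than this by a factor of at least $\big(\sum_{e_i>0}a_i\big)^{-1}>1$. The full system of inequalities in [11] determines the minimum implicitly, and Theorem 11 evaluates it.

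**Example 14.** Let $f(x)=x^3$, $x_i=i$ and $a_i=(2i-1)/25$ for $i=1,\dots,5$. This is [12, Example 6] with the nodes multiplied by $15$, which does not change the ratios in Table 1. Here $w_0=14.448$ and

$$d=(-40.32,\,-31.32,\,-16.32,\,4.68,\,31.68).$$

On $[1,5]$ we have $6\le f''\le30$ and $\|f''\|_{L^2}^2=1488$. Since the inverse of $f'$ is concave, $f\in\mathcal C_\varphi$ on this interval for $\varphi(u)=5-\sqrt{25-u/3}$, $0\le u\le72$, continued by its tangent line.

**Table 1.** Lower bounds for the gap in Example 14.

| Bound | Information on $f$ | Value | Ratio to $w_0$ (%) |
|---|---|---|---|
| $w_1$ in (1.1) | $f''\le30$ | 1.894 | 13.1 |
| (1.2) | $f''\le30$ | 10.057 | 69.6 |
| Theorem 11 | $6\le f''\le30$ | 10.250 | 70.9 |
| $S_\varphi$ | $f\in\mathcal C_\varphi$ | 10.892 | 75.4 |
| Theorem 7 | $f\in\mathcal C_\varphi$ | 11.030 | 76.3 |
| Theorem 10, $p=2$ | $\int_1^5(f'')^2=1488$ | 12.979 | 89.8 |

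Theorems 7, 10 and 11 use different information about $f$, so their order in the table depends on the example.

## 5. Conclusions

On the real line, we have found the least Jensen gap compatible with given weights and subgradient differences in three settings: a convex gauge, an $L^p$ bound on $f''$, and two-sided curvature bounds. The first setting includes nonsmooth functions, and so gives an optimal answer of this type to the question on weaker regularity in [12]. It also shows that the linear gauges are the only convex gauges for which estimating the nodes separately is always optimal.

Two questions remain. For a nonconvex gauge, (3.2) is valid but is not always attained, and we have not determined the best bound. The proofs also use the order of the real line, so the corresponding problem in several variables needs a different argument.
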